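# A short proof of the Murota–Tamura theorem on computing competitive equilibria of indivisible commodities

Claude

*Autonomous unpublished manuscript*

## Abstract

Murota and Tamura showed that, when costs are M♮-convex and utilities are M♮-concave and quasilinear in money, an M-convex submodular flow problem and a shortest path problem decide whether a competitive equilibrium exists, and find one if it does. We prove this theorem from the exchange axiom and textbook facts on directed graphs. The proof includes the polynomial solvability of the flow problem for integer-valued functions with bounded domains, given by evaluation oracles and one point of each domain. It uses no discrete duality theorem and no algorithm for submodular functions or submodular flows.

## 1 Introduction

This paper concerns the main theorem of Murota and Tamura (2001, Theorem 4.8; see also 2003) on markets with M♮-convex costs and quasilinear M♮-concave utilities. The theorem divides the computation of an equilibrium into two efficiently solvable problems. An M-convex submodular flow problem gives the productions and consumptions. A shortest path problem then gives the prices, including the smallest and the largest ones, or shows that there are none.

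The original proof works with the subdifferential of an aggregate cost function. It relies on two substantial results: the potential criterion for optimal M-convex submodular flows (Murota, 1999) and the conjugate scaling algorithm of Iwata and Shigeno (2002). Murota (2004) gave a more direct proof of the M-convex intersection theorem, which is equivalent to the first result. Paes Leme and Wong (2020) described the computation by elementary shortest path steps for valuations of sets of items.

When commodities come in many units, a polynomial algorithm has to move many units at once. The obstacle is that $f(\alpha x)$ need not be M-convex when $f(x)$ is. Moriguchi and Murota (2003) treated the functions for which it is M-convex. Iwata, Moriguchi and Murota (2005) treated the general case by capacity scaling, solving maximum submodular flow problems to update the potentials.

Our proof rests on two observations. First, the correctness of the reduction needs no duality. It follows from the welfare theorem and the local optimality criterion, each proved in a few lines. Second, the scaled function need not be M-convex for long steps to work. If exchanges of size $\alpha$ form a negative cycle on at most $n$ commodities, and $n$ divides $\alpha$, then Jensen's inequality allows us to carry them all out at size $\alpha/n$. Together with unit steps, this gives a descent method that reduces the optimality gap geometrically. It runs in polynomial time for integer-valued functions with bounded domains, given a point of each domain. Every property of M-convex functions that we use is proved below. We do not improve the known running times.

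Several ingredients are known. The price network is that of Murota and Tamura. Canceling minimum mean cycles is due to Goldberg and Tarjan (1989), and was carried over to submodular flows by Cui and Fujishige (1988) and to valuated matroids by Murota (1996b). Geometric convergence through cycle decomposition goes back to Weintraub (1974), and Wallacher and Zimmermann (1999) gave a polynomial cycle canceling algorithm for submodular flows with linear costs. Cycles of scaled exchanges occur in the proximity theorems of Murota and Tamura (2004). Our contribution is to combine the averaged step with the decomposition in Lemma 3.3, which makes a short complete proof possible.

Section 2 sets up the economy. Section 3 identifies the flow problem and derives three consequences of the exchange axiom. Section 4 computes prices and allocations and ends with the theorem.

## 2 The Model

We use the model of Murota and Tamura (2001). There are finite sets $K\ne\emptyset$ of indivisible commodities, $H\neq\emptyset$ of consumers and $L$ of producers. The total initial endowment is $x^\circ\in\mathbf Z_+^K$. Consumer $h$ has a utility $U_h:\mathbf Z^K\to\mathbf R\cup\{-\infty\}$, and producer $l$ has a cost $C_l:\mathbf Z^K\to\mathbf R\cup\{+\infty\}$. We write $\operatorname{dom}$ for the set on which a function is finite, and $x(K)=\sum_{v\in K}x(v)$. As in their model, each $\operatorname{dom}U_h$ is bounded, and each profit
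$$\pi_l(p)=\max_y\{\langle p,y\rangle-C_l(y)\}$$
is finite for all $p\in\mathbf R^K$.

Utilities are quasilinear in money, and budgets do not bind. Thus consumptions $x_h\in\mathbf Z^K$, productions $y_l\in\mathbf Z^K$ and a price vector $p\in\mathbf R^K$ form an *equilibrium* if
$$x_h\in\arg\max_x\{U_h(x)-\langle p,x\rangle\},\qquad y_l\in\arg\min_y\{C_l(y)-\langle p,y\rangle\}\qquad(h\in H,\ l\in L),\tag{1}$$
$$\sum_{h\in H}x_h=x^\circ+\sum_{l\in L}y_l,\tag{2}$$
and $p\ge0$.

We treat all agents alike by recording their net supplies, $y_l$ or $-x_h$, with an extra coordinate $0$ that makes the coordinates sum to zero. Put $I=H\cup L$, $V=\{0\}\cup K$, $m=|I|$ and $n=|V|\ge2$. For $\zeta\in\mathbf Z^V$ with $\zeta(V)=0$, let
$$f_l(\zeta)=C_l(\zeta|_K),\qquad f_h(\zeta)=-U_h(-\zeta|_K),$$
and let these functions be $+\infty$ elsewhere. An *allocation* is a vector $z=(z_i\mid i\in I)\in\mathbf Z^{I\times V}$. Define
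$$F(z)=\sum_{i\in I}f_i(z_i),\qquad T(z)=\sum_{i\in I}z_i,\qquad b=(x^\circ(K),-x^\circ),$$
and consider the problem
$$\text{(P)}\qquad\text{Minimize } F(z)\quad\text{subject to}\quad T(z)=b,\quad z\in\operatorname{dom}F.$$
The words *feasible* and *optimal*, applied to allocations, refer to (P).

Extend price vectors by $p(0)=0$. We say that $p$ *supports* $z$ if $z$ minimizes $F_p=F-\langle p,T(\cdot)\rangle$ over all allocations. This is condition (1), and $T(z)=b$ is condition (2). So an equilibrium is a feasible allocation together with a nonnegative price vector supporting it.

Part (b) of the next lemma is the familiar welfare theorem (cf. Gul and Stacchetti, 1999).

**Lemma 2.1**

(a) *Every set $\{z\mid F(z)\le\theta\}$, $\theta\in\mathbf R$, is finite. Hence* (P) *has an optimal solution if it is feasible.*

(b) *Let $z$ be optimal. Then $p$ is an equilibrium price vector if and only if $p\geq0$ and $p$ supports $z$.*

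**Proof.** (a) The consumers have finite domains, and each producer satisfies
$$C_l(y)\ge\|y\|_1-\max\{\pi_l(p)\mid p\in\{-1,1\}^K\}.\tag{3}$$

(b) If $(w,p)$ is an equilibrium, then $F(z)\le F(w)$ and $T(z)=T(w)$. Hence $F_p(z)\le F_p(w)=\min F_p$. The converse holds by definition. ∎

## 3 M-convexity

### 3.1 Definitions

Let $\chi_u$ denote the unit vector of a coordinate $u$. A function $f:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ with nonempty domain is *M-convex* if, whenever $\zeta,\eta\in\operatorname{dom}f$ and $\zeta(u)>\eta(u)$, some $v$ with $\zeta(v)<\eta(v)$ satisfies
$$f(\zeta)+f(\eta)\ge f(\zeta-\chi_u+\chi_v)+f(\eta+\chi_u-\chi_v).$$
A function on $\mathbf Z^K$ is *M♮-convex* if its lift to the hyperplane $\zeta(V)=0$ is M-convex, and *M♮-concave* if its negative is M♮-convex.

From now on each $C_l$ is M♮-convex and each $U_h$ is M♮-concave. The axiom is invariant under negating the argument, so every $f_i$ is M-convex.

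A *trade* is a triple $a=(i,u,v)$ with $i\in I$ and distinct $u,v\in V$. Its direction is $d_a=\chi_{(i,v)}-\chi_{(i,u)}$. The function $F$ inherits the following property.

**(EXC)** If $z,w\in\operatorname{dom}F$ and $z(i,u)>w(i,u)$, there is a trade $a=(i,u,v)$ with $z(i,v)<w(i,v)$ and
$$F(z)+F(w)\ge F(z+d_a)+F(w-d_a).$$

We call the replacement of $(z,w)$ by $(z+d_a,w-d_a)$ an *exchange at* $(i,u)$. By (EXC), each of two distinct points of $\operatorname{dom}F$ exceeds the other in some coordinate.

In each coordinate that it affects, an exchange replaces two integers $\sigma<\tau$ by $\sigma+1$ and $\tau-1$. This has two consequences.

- **(E1)** The sum $z+w$ is preserved, and both new vectors lie coordinatewise between $z$ and $w$.
- **(E2)** For any integer vector $r$, the quantity $\|z-r\|_1+\|w-r\|_1$ does not increase. It decreases if $z(i,u)>r(i,u)>w(i,u)$.

In particular, (EXC) remains true, *with the same trades*, if we add to $F$ an affine function and a nonnegative multiple of $\|\cdot-r\|_1$.

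### 3.2 The flow problem

The *M-convex submodular flow problem* asks for an integer flow, within given capacities, that minimizes a linear arc cost plus an M-convex function of its boundary (the vector of net outflows).

In our notation, the instance of Murota and Tamura has vertex set $(I\cup\{\circ\})\times V$, where $\circ$ represents the endowment. It has an arc from $(i,v)$ to $(h,v)$ for all $i\in L\cup\{\circ\}$, $h\in H$ and $v\in V$. Arcs have zero cost and no lower or upper bounds. A boundary costs $F(z)$ if it equals $z$ on $I\times V$ and $-b$ on $\{\circ\}\times V$, and costs $+\infty$ otherwise.

The connected components of this graph are the sets $(I\cup\{\circ\})\times\{v\}$. An integer vector is the boundary of an integer flow exactly when it sums to zero on each component, and a flow is then obtained by routing along spanning trees. For the vector $(z,-b)$ this condition reads $T(z)=b$. Thus **the flow problem is (P)**, and we identify the two.

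### 3.3 Three consequences of the exchange axiom

The first lemma is the local optimality criterion of Murota (1996a), with its usual proof.

**Lemma 3.1** *Let $G$ satisfy* (EXC) *and let $z\in\operatorname{dom}G$. If $G(z+d_a)\ge G(z)$ for every trade $a$, then $z$ minimizes $G$.*

**Proof.** Otherwise choose $w$ with $G(w)<G(z)$ and $\|w-z\|_1$ least. An exchange for $(z,w)$ gives
$$G(w-d_a)\le G(w)+G(z)-G(z+d_a)\le G(w).$$
But $w-d_a$ is closer to $z$, a contradiction. ∎

When a point $z\in\operatorname{dom}F$ is understood, we write
$$c_\alpha(a)=F(z+\alpha d_a)-F(z)\qquad(\alpha\in\mathbf Z_+).$$
The second lemma is Jensen's inequality, a form of the convex extensibility shown by Murota (1996a).

**Lemma 3.2** *If the average $r$ of $w_1,\dots,w_k\in\operatorname{dom}F$ is an integer vector, then $kF(r)\le\sum_jF(w_j)$. In particular, $c_\alpha(a)/\alpha$ is nondecreasing in $\alpha\ge1$.*

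**Proof.** Unless all $w_j$ equal $r$, there is a coordinate in which one of them is above $r$ and another is below. Exchange these two at that coordinate. This preserves the average, does not increase $\sum_jF(w_j)$, and decreases $\sum_j\|w_j-r\|_1$ by (E2). Repeating, we arrive at $k$ copies of $r$.

For the last assertion, let $\alpha<\beta$ and $c_\beta(a)<+\infty$, and average $\alpha$ copies of $z+\beta d_a$ with $\beta-\alpha$ copies of $z$. ∎

The third lemma bounds $F(w)$ from below by a small number of long trades, all evaluated at $z$.

**Lemma 3.3** *Let $z,w\in\operatorname{dom}F$ and $\|w-z\|_\infty<2^s$, where $s$ is a positive integer. There are trades $a_1,\dots,a_J$, not necessarily distinct, and positive integers $\lambda_1,\dots,\lambda_J$ such that $J\le mn^2s$ and*
$$w-z=\sum_j\lambda_jd_{a_j},\qquad F(w)-F(z)\ge\sum_jc_{\lambda_j}(a_j).$$

**Proof.** If $w\ne z$, choose $(i,u)$ with $g=z(i,u)-w(i,u)>0$. Starting from $(z,w)$, make $\lceil g/2\rceil$ successive exchanges at $(i,u)$. This is possible because each lowers the difference in that coordinate by two. If trade $a$ is used $\lambda_a$ times, the resulting pair is $(z+e,w-e)$ with $e=\sum_a\lambda_ad_a$. We claim that
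$$F(w)-F(w-e)\ \ge\ F(z+e)-F(z)\ \ge\ \sum_ac_{\lambda_a}(a).\tag{4}$$

The first inequality holds because exchanges do not increase the sum of the two values. For the second, consider a step that takes the first vector from $z'$ to $z'+d_a$, where $a=(i,u,v)$ has been used $\lambda$ times before. Inductively, $z+\lambda d_a\in\operatorname{dom}F$. The vector $z'+d_a$ exceeds $z+\lambda d_a$ at $(i,v)$ and falls below it only at $(i,u)$. An exchange of these two vectors at $(i,v)$ must therefore produce $z'$ and $z+(\lambda+1)d_a$. Hence the latter lies in $\operatorname{dom}F$, and
$$F(z'+d_a)-F(z')\ge c_{\lambda+1}(a)-c_\lambda(a).\tag{5}$$
Summing over the steps proves (4).

Record the fewer than $n$ nonzero terms $\lambda_ad_a$, replace $w$ by $w-e$, and repeat with the same $z$. Such a round replaces $g$ by $\lfloor g/2\rfloor$, and by (E1) it moves no coordinate of $w$ away from $z$. So each of the $mn$ coordinates is chosen at most $s$ times before $w=z$. Summing (4) over the rounds proves the lemma. ∎

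Inequalities like (5) are standard in M-convex function minimization; see Moriguchi, Murota and Shioura (2002) and Oki and Shioura (2025, Lemma 3.6).

## 4 Computation of equilibria

We first find the prices from an optimal allocation, and then find an optimal allocation.

Cycles are directed and simple. The *mean* of a cycle is its length divided by its number of arcs. A *potential* is a vector $p$ such that $p(v)-p(u)$ is at most the length of each arc from $u$ to $v$. We use two textbook facts (Ahuja, Magnanti and Orlin, 1993).

- A finite directed graph with real arc lengths has a potential if and only if it has no negative cycle. The Bellman–Ford algorithm finds a negative cycle or the shortest path distances in polynomial time.
- A nonnegative integer circulation on $J$ arcs is a sum of at most $J$ cycles with positive integer weights.

For $z\in\operatorname{dom}F$ and a positive integer $\alpha$, let $\Gamma_\alpha(z)$ be the graph on $V$ in which each trade $a=(i,u,v)$ with $c_\alpha(a)<+\infty$ is an arc from $u$ to $v$ of length $c_\alpha(a)$. Obtain $N(z)$ from $\Gamma_1(z)$ by adding an arc of length zero from each $v\in K$ to $0$. Apart from redundant parallel arcs, $N(z)$ is the network of Murota and Tamura (2001, equation (30)). We write $\operatorname{dist}$ for distances in $N(z)$.

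**Theorem 4.1** *Let $z$ be optimal. The equilibrium price vectors are exactly the potentials $p$ of $N(z)$ with $p(0)=0$, and each forms an equilibrium with $z$. If they exist, the smallest is $p(v)=-\operatorname{dist}(v,0)$. The largest is $p(v)=\operatorname{dist}(0,v)$ if these distances are all finite, and otherwise there is no largest one.*

**Proof.** By Lemma 3.1 applied to $F_p$, the vector $p$ supports $z$ if and only if $p(v)-p(u)\le c_1(a)$ for every trade $a=(i,u,v)$. The added arcs express $p\ge0$. Lemma 2.1(b) now gives the first assertion.

Summing along paths shows that every such potential satisfies
$$-\operatorname{dist}(v,0)\le p(v)\le\operatorname{dist}(0,v).$$
By the triangle inequality, each bound is itself a potential vanishing at $0$, provided it is finite. The lower bound always is. If some vertices are unreachable from $0$, no arc enters the set of these vertices, so their prices can be raised by an arbitrary common amount. ∎

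This already proves that the reduction is correct. It remains to solve (P).

For a cycle $Q$ of trades put $d_Q=\sum_{a\in Q}d_a$. Then $T(d_Q)=0$, so a move along $d_Q$ preserves market clearing. Call a cycle *critical* if it has minimum mean and, subject to this, the fewest arcs. Statements like the case $\alpha=1$ of the next lemma are usually derived from a lemma on unique optimal matchings (Murota, 1996b, 1999). We use a direct induction instead.

**Lemma 4.2** *Let $z\in\operatorname{dom}F$ and $\alpha\in\{1,n,n^2,\dots\}$. If $Q$ is a critical cycle of $\Gamma_\alpha(z)$ with mean $-\delta<0$, then*
$$F(z+\lceil\alpha/n\rceil d_Q)\le F(z)-\delta/n.$$

**Proof.** Let $Q$ have $k\le n$ arcs. If $\alpha\ge n$, then $z+(\alpha/n)d_Q$ is the average of the $k$ vectors $z+\alpha d_a$ $(a\in Q)$ and $n-k$ copies of $z$. By Lemma 3.2, its value is at most $F(z)-k\delta/n$.

Let $\alpha=1$. The lengths $c_1+\delta$ admit no negative cycle, so they have a potential $p$. Put
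$$G(w)=F(w)-F(z)-\langle p,T(w-z)\rangle+\tfrac{\delta}{2}\|w-z\|_1 .$$
This function satisfies (EXC) with the same trades as $F$. We have $G(z)=0$ and
$$G(z+d_a)=c_1(a)+\delta+p(u)-p(v)\ge0\qquad(a=(i,u,v)).$$
Hence $G\ge0$ by Lemma 3.1. Consequently *an exchange between two zeros of $G$ produces two zeros of $G$.* Call $a$ *tight* if $G(z+d_a)=0$. A cycle has mean $-\delta$ exactly when all its arcs are tight.

Write the arcs of $Q$ as $a_j=(i_j,v_{j-1},v_j)$ for $j=1,\dots,k$, where $v_k=v_0$. Put $z^0=z$ and $z^j=z^{j-1}+d_{a_j}$. We show by induction that
$$G(z^j)=0,\qquad F(z^j)\le F(z^{j-1})+c_1(a_j)\qquad(j=1,\dots,k).\tag{6}$$

Both $z^{j-1}$ and $z+d_{a_j}$ are zeros of $G$. The vector $z^{j-1}$ can fall below $z$ only in the commodities $v_0,\dots,v_{j-2}$, so it exceeds $z+d_{a_j}$ at $(i_j,v_{j-1})$. Make an exchange there for $F$, and let $(i_j,v_{j-1},t)$ be the trade used.

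Suppose that $t\ne v_j$. Then $z^{j-1}(i_j,t)<z(i_j,t)$, so $t\in\{v_0,\dots,v_{j-2}\}$. The second vector produced is $z+d_{(i_j,t,v_j)}$, so $(i_j,t,v_j)$ is tight. This arc and the part of $Q$ from $v_j$ to $t$ form a cycle of tight arcs that omits $v_{j-1}$. This contradicts the choice of $Q$.

Hence $t=v_j$, and the exchange produces $z^j$ and $z$. This proves (6). Summing gives $F(z+d_Q)\le F(z)-k\delta$. ∎

Conversely, if no scale has a very negative cycle, then $z$ is nearly optimal.

**Lemma 4.3** *Let $z,w$ be feasible and $\|w-z\|_\infty<2^s$, where $s$ is a positive integer. Let $\delta\ge0$, and suppose that for each $\alpha\in\{1,n,n^2,\dots\}$ all cycles of $\Gamma_\alpha(z)$ have mean at least $-\delta$. Then*
$$F(z)-F(w)\le mn^4s\,\delta.$$

**Proof.** Take the decomposition of Lemma 3.3 and regard $a_1,\dots,a_J$ as distinct arcs on $V$. Since $T(w-z)=0$, the numbers $\lambda_j$ form a circulation. Decompose it into at most $J$ cycles $Q$ with positive integer weights $\beta_Q$. Let $\alpha_Q$ be the power of $n$ with $\alpha_Q\le\beta_Q<n\alpha_Q$. We have $\alpha_Q\le\lambda_j$ whenever $a_j\in Q$, so Lemma 3.2 gives
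$$F(w)-F(z)\ \ge\ \sum_Q\beta_Q\sum_{a_j\in Q}\frac{c_{\lambda_j}(a_j)}{\lambda_j}\ \ge\ \sum_Q\frac{\beta_Q}{\alpha_Q}\sum_{a_j\in Q}c_{\alpha_Q}(a_j)\ \ge\ -J\cdot n\cdot n\delta .$$
Finally, $J\le mn^2s$. ∎

These two lemmas suggest the following algorithm, which starts from a feasible allocation $z$.

**Algorithm DESCENT**

1. For $\alpha=1,n,n^2,\dots$, find a critical cycle $Q_\alpha$ of $\Gamma_\alpha(z)$, until a graph without negative cycles is reached. If this happens at $\alpha=1$, output $z$ and stop.
2. Among the cycles found, choose $Q_\alpha$ of smallest mean. Replace $z$ by $z+\lceil\alpha/n\rceil d_{Q_\alpha}$ and return to Step 1.

**Theorem 4.4** *Let $F$ be any function satisfying* (EXC), *and let $\bar z$ be feasible. Suppose that $S=\{w\mid F(w)\le F(\bar z)\}$ has $\ell_\infty$-diameter less than $2^s$, where $s$ is a positive integer. Then* DESCENT, *started at $\bar z$, stops at an optimal allocation. Each iteration takes $O(mn^2s)$ function evaluations and $O((mn^2+n^4)s)$ further arithmetic operations. If $F$ is integer-valued and $F(\bar z)$ exceeds the optimal value by $\Delta$, there are $O(mn^5s\log(2+\Delta))$ iterations.*

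**Proof.** By Lemma 4.2, each update preserves feasibility and decreases $F$, so the iterates are distinct points of the finite set $S$. A negative arc $a$ of $\Gamma_\alpha(z)$ has $z+\alpha d_a\in S$, which forces $\alpha<2^s$. Hence Step 1 examines at most $s+1$ graphs, and the algorithm terminates.

By Lemma 3.2, once $\Gamma_\alpha(z)$ has no negative cycle, neither has any later graph. So Lemma 4.3 applies with $w\in S$ optimal and with $-\delta$ the mean chosen in Step 2, or with $\delta=0$ if the algorithm stops. In the latter case $z$ is optimal. In the former case $F$ falls by at least
$$\frac\delta n\ \ge\ \frac{F(z)-F(w)}{mn^5s}.$$
Each update therefore multiplies the gap by at most $1-1/(mn^5s)$. An integer gap below one is zero, which gives the bound on the iterations.

To find a critical cycle, keep a shortest arc among parallel ones. For each $k\le n$, compute a shortest closed walk with exactly $k$ arcs by dynamic programming, in $O(n^4)$ operations altogether. Take the least $k$ that minimizes the mean. The walk is a cycle, since otherwise it would split into two closed walks with fewer arcs, one of them of no greater mean. ∎

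We conclude with the theorem of Murota and Tamura.

**Theorem 4.5** *In the model of Section 2, let every $C_l$ be M♮-convex and every $U_h$ be M♮-concave.*

(a) *If the M-convex submodular flow problem of Section 3.2 is infeasible, there is no equilibrium. Otherwise it has an optimal solution, and the consumptions and productions of any optimal solution $z$ satisfy* (1) *and* (2) *for some $p\in\mathbf R^K$.*

(b) *For any such $z$, an equilibrium exists if and only if $N(z)$ has no negative cycle. In that case $z$ is an equilibrium allocation. Shortest paths in $N(z)$ then give the smallest equilibrium price vector and, whenever there is one, the largest.*

(c) *Suppose that the finite values of all $C_l$ and $U_h$ are integers in $[-B,B]$, and that their domains and $x^\circ$ lie in $[-R,R]^K$, where $B,R\geq2$. Given evaluation oracles and one point of each domain, the tests and computations in* (a) *and* (b) *take time polynomial in $m$, $n$, $\log R$ and $\log B$.*

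**Proof.** (a) The flow problem is (P), and every equilibrium allocation is feasible for it. If (P) is feasible, it has an optimal solution by Lemma 2.1(a). For any optimal $z$, Lemma 4.2 shows that $\Gamma_1(z)$ has no negative cycle. It therefore has a potential $p$ with $p(0)=0$, and $p$ supports $z$ by Lemma 3.1.

(b) This is Theorem 4.1.

(c) We first use DESCENT to test feasibility. Replace each $f_i$ by the function that is zero on $\operatorname{dom}f_i$ and $+\infty$ elsewhere. Add an agent $*$ whose cost is $\|\zeta\|_1$ on the hyperplane $\zeta(V)=0$ and $+\infty$ elsewhere. These functions are M-convex, the last by (E2). The given points $z_i$ and $z_*=b-\sum_{i\in I}z_i$ form a feasible allocation of value at most $2(m+1)nR$. Theorem 4.4 thus applies with $s=O(\log(mnR))$ and $\Delta\le2(m+1)nR$. The optimal value is zero exactly when (P) is feasible, and in that case deleting $*$ leaves a feasible allocation.

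From this allocation, run DESCENT on (P). Now $s=O(\log(nR))$ and $\Delta\le2mB$. Both runs are polynomial by Theorem 4.4, and all numbers that occur have polynomial length. The Bellman–Ford algorithm does the rest. ∎

**Remark.** Parts (a) and (b) allow real values and unbounded production sets. Part (c) spells out the word "efficiently" in the original theorem, which refers to a scaling algorithm whose bound involves $\log B$. Integrality is the usual convention for such a bound, and by (3) a finite $B$ already forces the domains to be bounded.

Murota and Tamura do not display the dependence on $\log R$, but it cannot be avoided with evaluation oracles. Take $R$ units of one commodity and two consumers with zero utility on the domains $\{0,\dots,t\}$ and $\{0,\dots,R-t\}$, where $t$ is unknown. The only equilibrium consumptions are $t$ and $R-t$, and each evaluation reveals at most one bit about $t$.
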